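# Circulation of the district-to-district flow: a five-thirds law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The district-to-district flow of Herschlag, Mattingly, Sachs and Wyse attaches a momentum to each pair of adjacent districts and reverses it at every rejection. We ask how well a current around a cycle of the district graph survives these reversals. Consider $k$ districts on a ring of precincts, each allowed to fall $\ell$ precincts short of its ideal size. Every momentum is reversed after about $\ell$ updates, which suggests a gain of order $\ell$ over reversible single node flips. We prove that the gain in the rate at which the plan diffuses around the ring is at least of order $\ell^{5/3}$ for every $k\ge3$. It has exactly this order when $k\ge\ell$, and order $\ell^2$ when $k$ is fixed. We also determine how much momentum refreshment the effect tolerates.

## 1. Introduction

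Ensembles of districting plans are often generated by Markov chains that reassign one precinct at a time. If such a chain is reversible, district boundaries move diffusively. Herschlag, Mattingly, Sachs and Wyse [8] proposed to counter this by giving each pair of adjacent districts a binary momentum, which dictates the direction in which their common boundary may move. In their experiments with two districts, this district-to-district flow performed about as well as tempered single node flips. They attributed this to the absence of cycles in the district graph, around which precincts could be passed for a long time without rejection [8, §§6.3, 7].

The standard model for the gain from a momentum is the lifted walk of Diaconis, Holmes and Neal [5], in which runs of length $\ell$ yield a factor of order $\ell$. For general limits and comparison theorems see [4] and [1, 7]. Samplers with many binary momenta include the discrete zig-zag process [13] and a sampler for mixture models with one momentum per pair of labels, for which Ascolani and Zanella [2] obtained a ballistic scaling limit. Reversal at rejections is regarded as a main limitation of such methods, and several constructions are designed to avoid it [3, 14]. For hard particles in one dimension, the lifted TASEP and related chains [6, 9] avoid it by imposing one direction on all particles.

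In this article we ask what a cycle of districts is worth when no common direction is imposed. We answer this for a ring of precincts, the simplest geometry whose district graph is a cycle. With many districts, long stretches without rejection essentially never occur. Nevertheless the current around the cycle outlives the individual momenta by a factor $\ell^{2/3}$, because successive rejections nearly cancel. We know of no earlier estimate of this circulation rate.

Our tools come from the theory of interacting particle systems: variational bounds in $H_{-1}$ [11], local Poincaré inequalities and equivalence of ensembles [10]. The use of functions of degree three to control those of degree two follows the approach of Landim, Quastel, Salmhofer and Yau [12] to asymmetric exclusion.

Section 2 describes the mechanism informally. Section 3 states the results, and Section 4 reduces the main theorem to two estimates for a lattice gas. The proofs are in Appendix A.

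## 2. Exposition of the mechanism

This section is heuristic and is not used in the proofs. Time is measured in sweeps of $k$ steps.

Suppose that two boundaries with momenta $(+,-)$ squeeze a district down to its minimal size. One of them is rejected, leaving, say, $(+,+)$. Since boundaries are updated in random order, the size of the district now performs a symmetric random walk. By recurrence the rear boundary is eventually rejected too, leaving $(-,+)$. The two rejections together form an elastic collision, whose duration has tail $t^{-1/2}$.

Total momentum is therefore lost when two boundaries that were already travelling together drift into contact. From the typical distance $\ell$ this takes time $\ell^2$.

With many districts there is a faster route. Follow the momenta through the collisions, as if they passed through each other. Each is delayed by an oncoming one about every $\ell$ sweeps, so the distance between two equal momenta jumps by $r$ or more at rate $\ell^{-1}r^{-1/2}$. This exceeds the diffusive rate $r^{-2}$ beyond $r=\ell^{2/3}$. The jumps thus keep a fraction $r/\ell$ of the momenta within distance $r$ of an equal one, and these pairs reach contact at rate $r^{-2}$. The resulting lifetime is $r\ell=\ell^{5/3}$.

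## 3. The district-to-district flow on a ring

### 3.1. Plans and algorithm

Let $k\ge3$ and $1\le\ell<m$ be integers. The precinct graph is a cycle of $N=km$ precincts of equal population. A plan divides it into $k$ arcs, labelled in a fixed cyclic order, each containing at least $m-\ell$ precincts. The target measure is uniform. We write $y_1<\dots<y_k<y_1+N$ for the boundaries, lifted to $\mathbb Z$, and $\theta_j\in\{\pm1\}$ for their momenta. Fix $0\le\varepsilon\le\frac12$.

> **Algorithm 1** (one step).
> 1. Choose $j\in\{1,\dots,k\}$ uniformly.
> 2. With probability $\varepsilon$, reverse $\theta_j$ and end the step.
> 3. If replacing $y_j$ by $y_j+\theta_j$ gives a plan, do so. Otherwise reverse $\theta_j$.

This is the mixed skew Metropolis–Hastings algorithm [8, Algorithm 1] for the pair-wise flows of [8, §6.2], with constant weights $1/k$. The state-dependent weights suggested in [8] agree with these unless some district has minimal size. Step 2 is the optional refreshment of [8, §4.4].

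### 3.2. Main results

Start the chain in equilibrium. The net number of precincts passed around the cycle in $t$ steps, and its diffusivity, are
$$X_t=\sum_{j=1}^k\big(y_j(t)-y_j(0)\big),\qquad D=\lim_{t\to\infty}\frac{\operatorname{Var}X_t}{t}.$$
The number $D$ depends only on $k,\ell,\varepsilon$.

Our benchmark is the reversible single node flip chain, which draws a boundary and a direction uniformly at each step. For that chain $X_t$ is a martingale, and its diffusivity is the acceptance probability
$$D_{\rm flip}=\frac{k\ell}{k\ell+k-1}\in(\tfrac12,1).$$
Step 3 of Algorithm 1 has the same acceptance probability, so it rejects with probability of order $1/\ell$.

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that*
$$D\ge c\min\{\ell^{5/3},\varepsilon^{-1}\}\quad\text{for all }k\ge3,$$
$$D\le C\min\{\ell^{5/3},\varepsilon^{-1}\}\quad\text{if also }k\ge\ell .$$

In particular, refreshing the momenta as often as rejections reverse them, $\varepsilon\asymp1/\ell$, costs a factor $\ell^{2/3}$ when $k\ge\ell$. The next result shows that the upper bound needs some condition on $k$.

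**Theorem 3.2.** *For $\varepsilon=0$ and every $k\ge3$ there is $c_k>0$ such that $c_k\ell^2\le D\le C\ell^2$ for all $\ell$.*

When the tolerance is small compared with the district size, $D$ sets the time scale on which the plan decorrelates. Let $F_t$ be the fraction of precincts with the same label at times $0$ and $t$. The correlation function used in [8, §7] to compare samplers is $G(t)=(k\,\mathbb EF_t-1)/(k-1)$.

**Corollary 3.3.** *Fix $k,\ell,\varepsilon$ and $\tau>0$, and let $Z$ be standard normal. Then*
$$\lim_{m\to\infty}G\big(\lfloor\tau N^2/D\rfloor\big)=\frac{k\,\mathbb E\big(1-\operatorname{dist}(\sqrt\tau Z,k\mathbb Z)\big)_+-1}{k-1}.$$
*The single node flip chain has the same limit with $D_{\rm flip}$ in place of $D$. For $\varepsilon=0$ and $k\ge\ell$, the two time scales thus differ by a factor of exact order $\ell^{5/3}$.*

## 4. Reduction to a lattice gas

From now on $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

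### 4.1. Particles and words

Put $M=k\ell$, $\rho=1/\ell$ and $x_j=y_j-j(m-\ell)$, extended by $x_{j+k}=x_j+M$ and $\theta_{j+k}=\theta_j$. The population constraint becomes $x_j\le x_{j+1}$. Let $\Omega$ be the set of such $(x,\theta)$, modulo adding $M$ to all $x_j$. We give $\Omega$ the uniform law, with expectation $\mathbb E$ and inner product $\langle\cdot,\cdot\rangle$. The gaps and momenta, which determine the increments of $X$, then have their equilibrium law.

We regard the $x_j$ as $k$ particles on $\mathbb Z_M$. At site $z$ we record the number $n_z$ of particles and the word $\eta_z$ formed by their momenta, in order. The map $(x,\theta)\mapsto\eta$ is $k$-to-one. Hence $n$ is uniform among occupation vectors with total $k$, and the letters are independent fair signs. Only the last letter of a word can move right, and only the first can move left.

Let $p_j^\pm$ be the indicator that $x\pm e_j$ is admissible, and put
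$$d_j=1+\min\{x_j-x_{j-1},\,x_{j+1}-x_j\}.$$
Let $R_j$ reverse $\theta_j$, let $R$ reverse all momenta, and let $T_j$ be the map in step 3 of Algorithm 1. With the other coordinates fixed, $T_j$ runs cyclically through all admissible values of $(x_j,\theta_j)$. So the chain preserves the uniform law and is irreducible. The inverse $T_j^{-1}=RT_jR$ attempts the direction $-\theta_j$.

These maps act on functions by composition. With $\gamma=\varepsilon/(1-\varepsilon)$, set
$$L=\sum_j(T_j-I),\qquad \mathcal L=L+\gamma\sum_j(R_j-I).$$
Algorithm 1 has kernel $I+(1-\varepsilon)\mathcal L/k$. Write $L=S+A$ for the decomposition into symmetric and antisymmetric parts. Since $L^*=RLR$, the operator $S$ commutes with $R$ and $A$ anticommutes with it. The Dirichlet forms of $L$ and $\mathcal L$ are
$$\mathcal E(g)=\tfrac12\sum_j\mathbb E(T_jg-g)^2,\qquad \mathcal E_\gamma(g)=\mathcal E(g)+\tfrac\gamma2\sum_j\mathbb E(R_jg-g)^2 .$$
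We put $\|W\|_{-1}=\sup\{\langle W,g\rangle: g=g(\eta),\ \mathcal E(g)\le1\}$.

### 4.2. The current

Since $p_j^+=p_{j+1}^-$, the current can be written in three ways:
$$J=\sum_j\theta_jp_j^{\theta_j}=\sum_j\theta_jp_j^{-\theta_j}=\tfrac12\sum_j\theta_j(p_j^++p_j^-).\tag{1}$$
Let $u$ be the mean-zero solution of $-\mathcal Lu=J$. By uniqueness, $u$ is a translation invariant function of $\eta$. Put
$$H=\langle J,u\rangle=\mathcal E_\gamma(u)>0 .$$

**Lemma 4.1.** *If each $c_j$ is a function not depending on $\theta_j$, then $\|\sum_j\theta_jc_j\|_{-1}^2\lesssim\sum_j\mathbb E\,d_j^2c_j^2$.*

**Lemma 4.2.** *We have $D=(1-\varepsilon)(D_{\rm flip}+2H/k)$ and $H\lesssim k\min\{\ell^2,\gamma^{-1}\}$.*

The two main estimates hold for $\ell\ge\ell_0$, where $\ell_0$ is an absolute constant.

**Proposition 4.3.** *For all $k\ge3$, $\;H\gtrsim k/(\rho^{5/3}+\gamma)$.*

**Proposition 4.4.** *If $k\ge\ell$ and $\gamma\le\rho$, then $H\lesssim k\ell^{5/3}$.*

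These four statements are proved in Appendix A.

*Proof of Theorem 3.1.* For $\ell<\ell_0$, Lemma 4.2 gives $D\asymp1$. For $\ell\ge\ell_0$, combine Lemma 4.2 with the two propositions, using $\gamma\asymp\varepsilon$. If $\gamma>\rho$, the bound $H\lesssim k/\gamma$ replaces Proposition 4.4. ∎

## Discussion

On a ring, the expectation in [8] that cycles help the district-to-district flow is correct. For fixed $k$, the lower bound in Theorem 3.2 comes from the states in which all momenta are aligned around the cycle, as envisaged there. For large $k$ these states have negligible probability $2^{1-k}$, yet the gain is still much larger than the mean time between rejections of a boundary. Rejection rates can therefore understate the benefit of multiple momenta by an unbounded factor.

Our theorems concern circulation on a ring, with constant weights and a lower population bound. They do not cover state-dependent weights, two-sided population windows or two-dimensional precinct graphs. We have not located the crossover from $\ell^2$ to $\ell^{5/3}$, which the weight of the aligned states suggests is near $k\asymp\log\ell$. We also expect, but have not proved, that $D$ governs the relaxation of long-wavelength fluctuations of the district sizes.

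## Appendix A. Proofs

We write $\nabla F(z)=F(z+1)-F(z)$ and $\partial F(z)=\frac12(F(z+1)-F(z-1))$, with a subscript indicating the variable. An unadorned norm is the Euclidean norm of an array.

We will use the factorial moments of a uniform occupation vector. For sites $z_1,\dots,z_h$, in which $z$ occurs $h_z$ times, the expected number of ordered $h$-tuples of distinct particles at these sites is
$$\frac{k(k-1)\cdots(k-h+1)}{M(M+1)\cdots(M+h-1)}\prod_zh_z!\ \le\ h!\,\rho^h.\tag{2}$$
The gaps form a uniform occupation vector with $k$ and $M$ interchanged, so the same formula gives $\mathbb Ed_j^4\lesssim\ell^4$.

### A.1. Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Fix all coordinates except $(x_j,\theta_j)$, and number the admissible positions $0,\dots,i_*$. Put $b_i=g(i,+)-g(i,-)$. Up to sign, $b_0$ and $b_{i_*}$ are increments of $g$ along the $T_j$-orbit, and $b_i-b_{i-1}$ is a sum of two such increments. Apply Hardy's inequality
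$$\sum_{i\ge0}\frac{b_i^2}{(i+1)^2}\le4\Big(b_0^2+\sum_{i\ge1}(b_i-b_{i-1})^2\Big)$$
from both ends of the interval. This gives $\mathbb E[(g-R_jg)^2/d_j^2]\lesssim\mathbb E(T_jg-g)^2$. Since $\langle\theta_jc_j,g\rangle=\frac12\langle\theta_jc_j,g-R_jg\rangle$, Cauchy–Schwarz finishes the proof. ∎

*Proof of Lemma 4.2.* Adding $u$ of the current state to $X_t$ gives a martingale, so $D$ is the mean square of its increment. Under $T_j$, $X$ changes by $\iota_j=\theta_jp_j^{\theta_j}$, and $\iota_j\circ T_j^{-1}=\theta_jp_j^{-\theta_j}$. By (1), the cross term $\sum_j\langle\iota_j,T_ju-u\rangle$ vanishes. The two squares give the formula for $D$.

Lemma 4.1 and (1) give $H\le\|J\|_{-1}^2\lesssim k\ell^2$. Also $H\le\frac12\sum_j\mathbb E|u-R_ju|\le(kH/2\gamma)^{1/2}$, so $H\le k/(2\gamma)$. ∎

### A.2. Proof of Proposition 4.3

For every function $f$,
$$\langle J,f\rangle=\mathcal E_\gamma(u,f)+\langle u,Af\rangle\le\sqrt H\,\big(\mathcal E_\gamma(f)^{1/2}+\|Af\|_{-1}\big).$$
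It therefore suffices to construct $f$ with
$$\langle J,f\rangle\ge k/2,\qquad\mathcal E_\gamma(f)\lesssim k(\rho^{5/3}+\gamma),\qquad\|Af\|_{-1}^2\lesssim k\rho^{5/3}.\tag{3}$$

**Step 1: the test function.** Let $s=\lfloor\ell^{1/3}\rfloor$ and $r=s^2$, so that
$$\rho r\le1/s,\qquad\rho/r\asymp\rho^2s\asymp\rho^{5/3}.$$
Differences of positions are taken in $\mathbb Z_M$. Define
$$\chi(a)=(1-|a|/r)_+,\qquad\kappa(b)=2(1-|b|/s)_+-(1-|b|/(2s))_+ .$$
Then $\chi(0)=\kappa(0)=1$ and $\sum_b\kappa(b)=0$. Let $K_0(z_1,z_2,z_3)=\kappa(z_1-z_2)\chi(z_1-z_3)$ and
$$V(z_1,z_2,z_3)=\tfrac12\big(K_0(z_1,z_2,z_3)+K_0(z_2,z_1,z_3)\big).$$
We take
$$f=\sum_j\theta_jv_j(x),\qquad v_j=1-\sum_{i\ne j}\chi(x_j-x_i)+\sum_{\substack{i,l\ne j\\ i\ne l}}V(x_j,x_i,x_l).$$
With $a=z_1-z_3$ and $b=z_1-z_2$, a direct computation gives
$$(\partial_1+\partial_2)K_0=\tfrac12\big[\kappa(b+1)\nabla\chi(a)+\kappa(b-1)\nabla\chi(a-1)\big].\tag{4}$$
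Hence $(\partial_1+\partial_2)V$ and $\partial_3V$ are $O(1/r)$, while all first differences of $V$ are $O(1/s)$.

Let $\mathcal N_j$ count the particles within distance $4r$ of $x_j$, including $j$. For $h\le3$ and a set $\mathcal D\subset[-4r,4r]^h$ of integer vectors,
$$\mathbb E\big[\mathcal N_j^4;\ (x_{i_1}-x_j,\dots,x_{i_h}-x_j)\in\mathcal D\text{ for some distinct }i_1,\dots,i_h\ne j\big]\lesssim\rho^h|\mathcal D|.\tag{5}$$
To see this, bound the indicator by the number of such tuples and expand $\mathcal N_j^4$ as a sum over four particles. Then average over $j$ and apply (2). Each particle not already listed contributes a factor $O(\rho r)=O(1)$.

We have $|v_j|\lesssim\mathcal N_j^2$, and $v_j=p_j^\pm=1$ when $\mathcal N_j=1$. So (1) and (5) give $\langle J,f\rangle=k(1-O(\rho r))\ge k/2$ and $\mathbb Ev_j^2\lesssim1$.

**Step 2: the Dirichlet form.** Let $\mathcal T_j$ be the event that there are distinct $i,l\neq j$ with $|x_i-x_j|\le3s$ and $|x_l-x_j|\le3r$. Put $\Gamma_j=\sum_{i,\pm}|v_j(x\pm e_i)-v_j(x)|$. Then
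$$\Gamma_j\lesssim r^{-1}\mathcal N_j\mathbf 1_{\{\mathcal N_j\ge2\}}+s^{-1}\mathcal N_j^2\mathbf 1_{\mathcal T_j},\qquad\text{so}\qquad\mathbb E\Gamma_j^2\lesssim\frac\rho r+\frac{\rho^2rs}{s^2}\lesssim\rho^{5/3}.\tag{6}$$

Suppose that $j$ shares its site with a particle $i$. Since $\chi(0)=1$ and $V(z,z,z')=\chi(z-z')$, the constant and the pair terms of $v_j$ cancel against $\sum_lV(x_j,x_i,x_l)$. What remains is
$$v_j=\sum_{i'\notin\{i,j\}}\ \sum_{l\notin\{i',j\}}V(x_j,x_{i'},x_l).$$
This vanishes unless a third particle lies within distance $2s$. By (5), $\mathbb E[v_j^2;d_j=1]\lesssim\rho^2s$.

A move of particle $i$ changes $f$ by $\sum_j\theta_j(v_j(x+\theta_ie_i)-v_j(x))$, and these summands are orthogonal given $x$ and $\theta_i$. A reversal of $\theta_j$ changes $f$ by $-2\theta_jv_j$. Therefore
$$\mathcal E_\gamma(f)\lesssim\sum_j\big(\mathbb E\Gamma_j^2+\mathbb E[v_j^2;d_j=1]+\gamma\,\mathbb Ev_j^2\big)\lesssim k(\rho^{5/3}+\gamma).$$

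**Step 3: the part of $Af$ that depends on the momenta.** Define
$$\Delta_jg=\tfrac12p_j^+\big(g(x+e_j)-g(x)\big)-\tfrac12p_j^-\big(g(x-e_j)-g(x)\big).$$
From $A=\frac12\sum_j(T_j-T_j^{-1})$ we obtain
$$Af=\sum_{i,j}\theta_i\theta_j\Delta_jv_i+\sum_j(p_j^+-p_j^-)v_j .$$
The last sum vanishes site by site, because particles at the same site have the same $v_j$. Thus
$$Af=\sum_{i<j}\theta_i\theta_jc_{ij}+W,\qquad c_{ij}=\Delta_iv_j+\Delta_jv_i,\qquad W=\sum_j\Delta_jv_j .$$

We assign each pair with $c_{ij}\neq0$ to one of its members, by a rule depending only on $x$. By Lemma 4.1 and orthogonality of the signs,
$$\Big\|\sum_{i<j}\theta_i\theta_jc_{ij}\Big\|_{-1}^2\lesssim\sum_j\mathbb E\Big[d_j^2\sum_{i:\ \{i,j\}\text{ assigned to }j}c_{ij}^2\Big].\tag{7}$$
If a member of the pair shares its site with any other particle, assign the pair to that member, which has $d=1$. By (6), these pairs contribute $O(k\rho^{5/3})$.

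For the other pairs, $\Delta_i$ and $\Delta_j$ are central differences. The $\chi$-terms cancel, leaving
$$c_{ij}=\sum_{l\ne i,j}\big[(\partial_1+\partial_2)V(x_i,x_j,x_l)+\partial_3V(x_j,x_l,x_i)+\partial_3V(x_i,x_l,x_j)\big].$$
A nonzero summand forces $i,j,l$ to lie within $3r$ of each other, and forces $\mathcal T_i$ or $\mathcal T_j$. Assign the pair to a member $j$ for which $\mathcal T_j$ holds. Then $d_j\lesssim s$ and $|c_{ij}|\lesssim\mathcal N_j/r$, and there are at most $\mathcal N_j$ choices of $i$. By (5), these pairs contribute $O(ks^2r^{-2}\rho^2rs)=O(k\rho^2s)$. Hence (7) is $O(k\rho^{5/3})$.

**Step 4: summation by parts.** It remains to bound $W$. Let $Y(z;n')$ be a function of a site and an occupation vector of $k-1$ particles. Define
$$\operatorname{div}Y=\sum_{z:\,n_z\ge1}(\partial Y)(z;n-\delta_z),$$
where $\partial$ acts only on the first argument. Let $\bar g(n)=\mathbb E[g\mid n]$, and let $\mathcal Z$ be the number of occupation vectors of $k$ particles. Then
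$$\langle\operatorname{div}Y,g\rangle=\mathcal Z^{-1}\sum_{n',z}\partial Y(z;n')\,\bar g(n'+\delta_z).$$
By Jensen's inequality, $\mathcal Z^{-1}\sum_{n',z}(\bar g(n'+\delta_{z+1})-\bar g(n'+\delta_z))^2\le2\mathcal E(g)$. Summing by parts in $z$ gives
$$\|\operatorname{div}Y\|_{-1}^2\lesssim\sum_j\mathbb E\,Y(x_j;n-\delta_{x_j})^2.\tag{8}$$
The same holds with $\nabla$ in place of $\partial$.

For a translation invariant kernel $K$ supported on triples of diameter at most $4r$, put
$$Y_K(z;n')=\sum_{z_2,z_3}K(z,z_2,z_3)\mathbf 1_{\{n'\ge\delta_{z_2}+\delta_{z_3}\}},$$
$$[K]=\sum_{z_1,z_2,z_3}K(z_1,z_2,z_3)\mathbf 1_{\{n\ge\delta_{z_1}+\delta_{z_2}+\delta_{z_3}\}}.$$
Then $\operatorname{div}Y_K=[\partial_1K]$, and $[K]$ is unchanged when the arguments of $K$ are permuted. The sum $Y_K(x_j;n-\delta_{x_j})$ has at most $\mathcal N_j^2$ nonzero terms. So Cauchy–Schwarz, (5) and (8) give, for $i=1,2,3$,
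$$\|[\partial_iK]\|_{-1}^2+\|[\nabla_iK]\|_{-1}^2\lesssim k\rho^2\|K\|^2,\qquad\text{where }\|K\|^2=\sum_{z_2,z_3}K(0,z_2,z_3)^2.\tag{9}$$

**Step 5: the bound on $W$.** We have $v_j=\mathcal V(x_j;n-\delta_{x_j})$, where
$$\mathcal V(z;n')=1-\sum_{z_2}\chi(z-z_2)n'_{z_2}+\sum_{z_2,z_3}V(z,z_2,z_3)\,n'_{z_2}\big(n'_{z_3}-\mathbf 1_{\{z_2=z_3\}}\big).$$
Each occupied site has exactly one particle with $p^+=1$ and one with $p^-=1$. Hence $W=\operatorname{div}\mathcal V$. Let $V_0=\chi(z_1-z_2)\mathbf 1_{\{z_2=z_3\}}$, and define $Y'$ by
$$\mathcal V=\Big(1-\sum_{z_2}\chi(z-z_2)\mathbf 1_{\{n'_{z_2}\ge1\}}\Big)+Y_V-Y_{V_0}+Y'.$$
We treat the four terms in turn.

*The first term.* Its divergence is $-\sum_{z_1,z_2}\partial\chi(z_1-z_2)\mathbf 1_{\{n\ge\delta_{z_1}+\delta_{z_2}\}}$. This is zero because $\partial\chi$ is odd.

*The term $Y_V$.* By permutation invariance, $[\partial_1V]=\frac12[(\partial_1+\partial_2)K_0]$. Since $\sum\kappa=0$, the kernel (4) has zero sum in $z_2$. It therefore equals $\nabla_2K$ for a kernel $K$ of size $O(s/r)$ supported on $O(rs)$ pairs $(z_2,z_3)$. Thus $\|K\|^2\lesssim s^3/r=s$.

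*The term $Y_{V_0}$.* Let $V_1=s^{-1}\chi(z_1-z_2)\mathbf 1_{\{0\le z_3-z_2<s\}}$, so that $\|V_1\|^2\lesssim r/s=s$. The kernel $\partial_1(V_0-V_1)$ has zero sum in $z_3$. It equals $\nabla_3K$ for a kernel $K$ of size $O(1/r)$ supported on $O(rs)$ pairs, so $\|K\|^2\lesssim1$.

*The term $Y'$.* At $(x_j;n-\delta_{x_j})$ it is $O(\mathcal N_j^2)$. It vanishes unless the particles other than $j$ include one of the following:

- three at one site within distance $r$ of $x_j$;
- two at one site within distance $2s$;
- two at one site within distance $3r$, and another within distance $2s$.

By (5), its mean square is $O(\rho^3r+\rho^2s+\rho^3rs)=O(\rho^2s)$.

By (8) and (9), $\|W\|_{-1}^2\lesssim k\rho^2s$. This proves (3). ∎

### A.3. Proof of Proposition 4.4

We study the correlations of the normalized odd part of $u$,
$$w=\tfrac12\sqrt{M/H}\,(u-Ru).$$
It is translation invariant and satisfies $\mathcal E_\gamma(w)\le M$ and $\langle w,J\rangle=\sqrt{MH}$.

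Let $\nu$ be the product law under which each word has fair letters and length $i$ with probability $(1-q)q^i$, where $q=\rho/(1+\rho)$. The law of $\eta$ is $\nu$ conditioned on having $k$ letters in total. Let $I_\sigma(z)$ be the indicator that $\eta_z$ is the one-letter word $\sigma$. Put
$$\alpha=\mathbb E_\nu I_\sigma(z)\asymp\rho,\qquad\bar I_\sigma=I_\sigma-\alpha,\qquad\mu=I_+-I_- .$$
For $1\le a,b\le\Lambda:=\lfloor M/20\rfloor$, define
$$c=\langle w,\mu(0)\rangle,\qquad U^{\sigma_1\sigma_2}(a)=\langle w,\bar I_{\sigma_1}(0)\bar I_{\sigma_2}(a)\rangle,$$
$$U^{\sigma_1\sigma_2\sigma_3}(a,b)=\langle w,\bar I_{\sigma_1}(0)\bar I_{\sigma_2}(a)\bar I_{\sigma_3}(a+b)\rangle .$$
Norms of these arrays and of their differences are taken over this range.

Reversing all signs negates each $U$. Spatial reflection composed with $R$ commutes with $\mathcal L$ and negates $J$, so it negates $u$. Hence $w$ is invariant under reflection alone. It follows that $U^{+-}=U^{-+}=-U^{+-}$, that is, $U^{+-}=0$.

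We first state three lemmas and deduce the proposition. Their proofs follow afterwards.

**Lemma A.1 (gradients and contacts).** *For every $\sigma\in\{\pm\}^3$,*
$$\|\nabla U^{++}\|\lesssim\rho,\qquad\|\nabla_aU^\sigma\|+\|\nabla_bU^\sigma\|\lesssim\rho^{3/2}.\tag{10}$$
*Moreover,*
$$|\alpha c+U^{++}(1)|\lesssim\rho,\qquad\big\|\alpha U^{++}+U^{++-}(\cdot,1)-U^{+--}(\cdot,1)\big\|\lesssim\rho^{3/2}.\tag{11}$$

**Lemma A.2 (transport).** *If $\varphi$ is supported in $\{2,\dots,\Lambda-2\}^2$, then*
$$\Big|\sum_{a,b}\varphi\cdot\big[(\sigma_1-\sigma_2)\nabla_a+(\sigma_2-\sigma_3)\nabla_b\big]U^\sigma\Big|\lesssim\rho^{3/2}\big(\|\nabla\varphi\|^2+\rho\|\varphi\|^2\big)^{1/2}.$$

For an integer $\lambda\ge2$, let $\zeta_\lambda(a)=\lambda^{-1}(1-|a-2\lambda|/\lambda)_+$. This is a probability weight on $[\lambda,3\lambda]$. Put $\bar U_\lambda=\sum_a\zeta_\lambda(a)U^{++}(a)$.

**Lemma A.3 (large distances).** *If $\ell\le\lambda\le\Lambda/3$, then $|\bar U_\lambda|\lesssim\lambda^{-1/2}$.*

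*Proof of Proposition 4.4.* We will use the elementary bound
$$\Big|F(1)-\sum_a\zeta_\lambda(a)F(a)\Big|\le\sqrt{3\lambda}\,\|\nabla F\|.\tag{12}$$
Let $r=\lfloor\ell^{1/3}\rfloor^2$ as before. We claim that for $r\le\lambda\le\ell^{4/3}$,
$$|\bar U_\lambda-\bar U_{2\lambda}|\lesssim\sqrt{\rho\beta},\qquad\text{where }\beta=\max\{\lambda^{-1/2},\rho^{1/2}\}.\tag{13}$$

Set $\lambda_1=\lceil\lambda\beta\rceil$ and $\lambda_2=\lceil\lambda/\beta\rceil\le\ell^{11/6}+1$. Since $M\ge\ell^2$, all test functions below are admissible in Lemma A.2 once $\ell\ge\ell_0$. Put
$$\psi=\zeta_\lambda-\zeta_{2\lambda},\qquad\Psi(a)=-\sum_{a'\le a}\psi(a'),\qquad\Phi(b)=-\sum_{b'\le b}(\zeta_{\lambda_1}-\zeta_{\lambda_2})(b').$$
The functions $\Psi$ and $\Phi$ are bounded by $1$ in absolute value, and are supported in $[\lambda,6\lambda]$ and $[\lambda_1,3\lambda_2]$ respectively. For every $F$,
$$\sum\psi F=\sum\Psi\nabla F,\qquad\sum(\zeta_{\lambda_1}-\zeta_{\lambda_2})F=\sum\Phi\nabla F.$$

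We have $\|\psi\|^2\lesssim1/\lambda\le\beta$. By (11), the claim therefore follows if $\sum_a\psi(a)U^\sigma(a,1)=O(\rho^{3/2}\sqrt\beta)$ for $\sigma=(+,-,-)$ and $\sigma=(+,+,-)$. By (10) and (12), this sum differs from
$$\Sigma^\sigma=\sum_{a,b}\psi(a)\zeta_{\lambda_1}(b)U^\sigma(a,b)$$
by $O(\|\psi\|\sqrt{\lambda_1}\,\rho^{3/2})=O(\rho^{3/2}\sqrt\beta)$. It remains to bound $\Sigma^\sigma$.

For $\sigma=(+,-,-)$, we have $\Sigma^\sigma=\sum\varphi\nabla_aU^\sigma$ with $\varphi(a,b)=\Psi(a)\zeta_{\lambda_1}(b)$. Since $\beta^4\ge\lambda^{-2}$ and $\beta^2\ge\rho$,
$$\|\nabla\varphi\|^2+\rho\|\varphi\|^2\lesssim\frac1{\lambda\lambda_1}+\frac\lambda{\lambda_1^3}+\frac{\rho\lambda}{\lambda_1}\lesssim\beta .$$
Lemma A.2 gives the required bound.

For $\sigma=(+,+,-)$, take $\varphi(a,b)=\psi(a)\Phi(b)$. Then
$$\Sigma^\sigma=\sum\varphi\nabla_bU^\sigma+\sum\Psi(a)\zeta_{\lambda_2}(b)\nabla_aU^\sigma,$$
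$$\|\nabla\varphi\|^2+\rho\|\varphi\|^2\lesssim\frac{\lambda_2}{\lambda^3}+\frac1{\lambda\lambda_1}+\frac{\rho\lambda_2}\lambda\lesssim\beta .$$
Lemma A.2 bounds the first sum. By (10), the second is $O(\rho^{3/2}\sqrt{\lambda/\lambda_2})=O(\rho^{3/2}\sqrt\beta)$. This proves (13).

Now sum (13) over $\lambda=r,2r,4r,\dots$, stopping on reaching the first scale above $\ell^{4/3}$. Use (10) and (12) at the first scale, and Lemma A.3 at the last. This gives
$$|U^{++}(1)|\lesssim\rho\sqrt r+\rho^{1/2}\big(r^{-1/4}+\rho^{1/4}\log\ell\big)+\ell^{-2/3}\lesssim\rho^{2/3}.$$
By (11), $|c|\lesssim\ell^{1/3}$.

Finally, $J-\sum_z\mu(z)=\frac12\sum_j\theta_j(p_j^++p_j^-)\mathbf 1_{\{d_j=1\}}$. By Lemma 4.1, its squared $\|\cdot\|_{-1}$ norm is $O(k\rho)=O(M\rho^2)$. Hence
$$\sqrt{MH}=\langle w,J\rangle=Mc+O(M\rho)\lesssim M\ell^{1/3},$$
and so $H\lesssim M\ell^{2/3}=k\ell^{5/3}$. ∎

**Two preliminary estimates.** If $F\ge0$ depends on at most $M/2$ sites, then
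$$\mathbb EF\lesssim\mathbb E_\nu F.\tag{14}$$
Indeed, the density of the marginal on these sites with respect to $\nu$ is a ratio of two probabilities. The numerator is the $\nu$-probability that the remaining sites carry a prescribed number of letters. The length of one word has characteristic function of modulus $(1+2\rho(1+\rho)(1-\cos t))^{-1/2}$, so Fourier inversion bounds the numerator by $O(k^{-1/2})$. The denominator is $\binom{M+k-1}k(1-q)^Mq^k$, which is $\gtrsim k^{-1/2}$ by Stirling's formula.

Next let $B$ consist of two or three consecutive sites. Put two configurations on $B$ in the same *class* if they have the same number of letters and, when that number is one, the same letter. For $d\in\{1,2\}$, say that a function $Q$ of the words in $B$ has *type $d$* if it is $O(1)$, sums to zero on each class, and vanishes when $B$ has fewer than $d$ letters.

Suppose that $Q$ has type $d$ and that $Z$ depends on at most $M/2-3$ sites, all outside $B$. Writing $\tau_z$ for translation, we claim that
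$$\Big\|\sum_z\tau_z(QZ)\Big\|_{-1}^2\lesssim M\rho^d\,\mathbb E_\nu Z^2,\qquad\text{and hence}\qquad\langle w,QZ\rangle^2\lesssim\rho^d\,\mathbb E_\nu Z^2.\tag{15}$$

Regard the transitions $T_j$ inside $B$ as undirected edges. They connect each class, because letters can be gathered at one site, and any letter in a word of length at least two can be reversed. A class with $i$ letters has at most $(i+1)^22^i\le8^i$ elements, so its Poincaré constant is $O(64^i)$. Condition on the class and on the words outside $B$, and apply Cauchy–Schwarz. This gives
$$\langle QZ,g\rangle^2\lesssim\mathbb E\big[64^{n_B}Q^2Z^2\big]\,\mathcal E_B(g),$$
where $n_B$ counts the letters in $B$ and $\mathcal E_B$ is the part of $\mathcal E$ due to transitions inside $B$. By (14), the expectation is $O(\rho^d\mathbb E_\nu Z^2)$ for $\ell\ge\ell_0$. Summing over translates, with $\sum_z\mathcal E_{B+z}\le3\mathcal E$, proves (15).

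In our applications of (15), $Z$ is a linear combination of products of $h\le2$ factors $\bar I$, and different products involve different sets of sites. These products are orthogonal under $\nu$. So $\mathbb E_\nu Z^2$ is at most $\alpha^h$ times the sum of the squared coefficients.

*Proof of Lemma A.1.* The function $Q=I_\sigma(1)-I_\sigma(0)$ has type 1. By translation invariance,
$$\sum_a\varphi(a)\nabla U^{++}(a)=\Big\langle w,\big(I_+(1)-I_+(0)\big)\sum_a\varphi(a)\bar I_+(-a)\Big\rangle,$$
which is $O(\rho\|\varphi\|)$ by (15). For three points, $\nabla_a$ moves the first point to the left and $\nabla_b$ moves the last point to the right. The same argument, now with $h=2$, gives the rest of (10).

The functions $I_+(0)I_+(1)-I_-(0)I_-(1)$ and $\mu(0)I_-(1)$ have type 2. Expanding $I=\bar I+\alpha$ and using $U^{+-}=0$, we find
$$\langle w,I_+(0)I_+(1)-I_-(0)I_-(1)\rangle=2\alpha c+2U^{++}(1),$$
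$$\langle w,\mu(0)I_-(1)\bar I_+(-a)\rangle=\alpha U^{++}(a)+U^{++-}(a,1)-U^{+--}(a,1).$$
Apply (15) with $Z=1$ in the first case and $Z=\sum_a\varphi(a)\bar I_+(-a)$ in the second. This gives (11). ∎

*Proof of Lemma A.2.* Let $g$ be any function, and let $g_0=(g+Rg)/2$. Since $J$ is odd, $0=\langle J,g_0\rangle=\mathcal E_\gamma(u,g_0)+\langle u,Ag_0\rangle$. As $Ag_0$ is the odd part of $Ag$, this yields $|\langle w,Ag\rangle|\le(M\mathcal E_\gamma(g))^{1/2}$. Cauchy–Schwarz gives the same bound for $Sg$. Thus
$$|\langle w,Lg\rangle|\le2\big(M\mathcal E_\gamma(g)\big)^{1/2}.\tag{16}$$

Define $Q_\sigma$ and $Q_\sigma^*$ by
$$LI_\sigma(0)=I_\sigma(-\sigma)-I_\sigma(0)+Q_\sigma,\qquad L^*I_\sigma(0)=I_\sigma(\sigma)-I_\sigma(0)+Q^*_\sigma.\tag{17}$$
These are bounded functions of the words in $\{-1,0,1\}$, and they vanish when this block has at most one letter. For every $q\in(0,1)$ the corresponding product law is a mixture of invariant uniform laws, so both functions have mean zero under it. Comparing powers of $q$ shows that both sum to zero for each fixed number of letters. They therefore have type 2.

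Now take
$$g=\sum_z\sum_{a,b}\varphi(a,b)\,\bar I_{\sigma_1}(z)\bar I_{\sigma_2}(z+a)\bar I_{\sigma_3}(z+a+b).$$
Since $a,b\ge2$, a transition changes at most one factor of each product. So $L$ and $L^*$ act on these products by the Leibniz rule.

By (17), $Sg$ consists of terms containing $Q_\sigma$ or $Q_\sigma^*$, and terms containing a second difference of one factor. Summing the latter by parts in the position of that factor gives type 1 functions whose coefficients are differences of $\varphi$. In every term the other two sites lie outside the relevant block. Hence (15) gives
$$\mathcal E(g)\le\|Sg\|_{-1}^2\lesssim M\rho^3\|\nabla\varphi\|^2+M\rho^4\|\varphi\|^2.$$
A reversal $R_j$ changes $g$ only if particle $j$ is alone at its site. By (14) and orthogonality, $\sum_j\mathbb E(R_jg-g)^2\lesssim M\rho^3\|\varphi\|^2$. Since $\gamma\le\rho$, the displayed bound also holds for $\mathcal E_\gamma(g)$.

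On the other hand, (17) and (15) give, with $U=U^\sigma$,
$$\frac{\langle w,Lg\rangle}M=\sum_{a,b}\varphi(a,b)\big[U(a+\sigma_1,b)+U(a-\sigma_2,b+\sigma_2)+U(a,b-\sigma_3)-3U(a,b)\big]+O(\rho^2\|\varphi\|).$$
The bracket is the sum of $\sigma_1\nabla_aU$, $-\sigma_2\nabla_aU$, $\sigma_2\nabla_bU$ and $-\sigma_3\nabla_bU$, each evaluated at $(a,b)$ or at a neighbouring point. Moving all evaluation points to $(a,b)$ changes the sum by $O(\|\nabla\varphi\|\,\|\nabla U\|)$, which is $O(\rho^{3/2}\|\nabla\varphi\|)$ by (10). The lemma now follows from (16). ∎

*Proof of Lemma A.3.* Put $Z_z=\sum_a\zeta_\lambda(a)(\bar I_++\bar I_-)(z+a)$ and $c_j=\mathbf 1_{\{d_j>1\}}Z_{x_j}$. These depend only on the positions, and
$$2M\bar U_\lambda=\Big\langle w,\sum_z\mu(z)Z_z\Big\rangle=\Big\langle w,\sum_j\theta_jc_j\Big\rangle .$$
By (14) and independence under $\nu$,
$$\sum_j\mathbb Ec_j^4\lesssim M\rho\,\big(\rho^2\lambda^{-2}+\rho\lambda^{-3}\big)\lesssim k\rho^2\lambda^{-2}.$$
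Lemma 4.1, Cauchy–Schwarz and $\mathbb Ed_j^4\lesssim\ell^4$ now give $\|\sum_j\theta_jc_j\|_{-1}^2\lesssim k\ell/\lambda=M/\lambda$. Since $\mathcal E(w)\le M$, the claim follows. ∎

### A.4. Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* The upper bound is contained in Lemma 4.2. For the lower bound we may assume that $\ell$ is large. Fix a smooth $\phi:\mathbb R\to[0,1]$ supported in $[\frac12,2]$ with $\phi(1)=1$. Put
$$F(x)=\prod_{j=1}^k\phi\Big(\frac{x_{j+1}-x_j}\ell\Big),\qquad f=F\cdot\big(\mathbf 1_{\{\theta\equiv+\}}-\mathbf 1_{\{\theta\equiv-\}}\big).$$
Then $\langle J,f\rangle=k2^{1-k}\,\mathbb EF$ is bounded below by a positive constant depending only on $k$.

Since $F$ vanishes near all contacts, $L^*f$ equals $\sigma\sum_j(F(x-\sigma e_j)-F(x))$ when $\theta\equiv\sigma$, and is zero for all other $\theta$. The function $F$ is invariant under a common shift of all coordinates. Telescoping this shift gives
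$$\sum_j\Big[F\big(x-\sigma(e_1+\dots+e_j)\big)-F\big(x-\sigma(e_1+\dots+e_{j-1})\big)\Big]=0 .$$
Subtracting this identity expresses $L^*f$ as a sum of $O(k^2)$ shifted second differences of $F$, all supported away from contacts. First differences of $F$ are $O(1/\ell)$, so one summation by parts gives $\|L^*f\|_{-1}\le C_k/\ell$. Hence
$$\langle J,f\rangle=-\langle u,L^*f\rangle\le C_k\sqrt H/\ell,$$
and Lemma 4.2 completes the proof. ∎

*Proof of Corollary 3.3.* The law of $(X_t)$ does not depend on $m$. By the proof of Lemma 4.2, $X_t$ is within a bounded distance of a martingale with stationary ergodic increments. At $t=\lfloor\tau N^2/D\rfloor$, the martingale central limit theorem therefore gives $X_t/N\Rightarrow\sqrt\tau Z$.

For every $j$ we have $y_j(t)-y_j(0)=X_t/k+O(M)$, and every district has $m+O(M)$ precincts. Hence
$$F_t=\big(1-\operatorname{dist}(X_t/N,k\mathbb Z)\big)_++o(1)$$
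uniformly as $m\to\infty$. The function of $X_t/N$ on the right is bounded and continuous, which gives the limit. The same argument applies to the single node flip chain. ∎
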